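# Sparse Gaussian Ancestral Graphs Simulate Hidden Linear Networks: Near-Quadratic Lower Bounds for Low-Degree and Statistical Query Estimators

Claude

*Autonomous unpublished manuscript*

## Abstract

Score-based methods such as Greedy PAG Search [Claassen and Bucur, 2022] evaluate an equivalence class of maximal ancestral graphs (MAGs) by fitting a Gaussian model to it. If the true class has bounded degree on $n$ variables, an exact fit estimates a well-conditioned covariance matrix to constant Frobenius error from $O(n\log n)$ samples. Ignoring the graph costs order $n^2$. We show that this saving can be out of computational reach, even when the true class is given and the estimate need not lie in it.

We construct MAGs of maximum degree 6 whose models contain, in a fixed basis and up to negligible error, every bounded regression through a hidden sparse linear network of given width and depth. These distributions are well conditioned and have no small edge parameters. In the worst case over them, polynomial estimators of polylogarithmic degree need $n^2/\mathrm{polylog}\,n$ samples, and statistical query algorithms with polynomially many queries need the corresponding precision. Both bounds are unconditional and optimal up to logarithmic factors. Under the planted clique hypothesis, no polynomial-time estimator succeeds with $n^{3/2-\gamma}$ samples, for any $\gamma>0$.

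## 1 INTRODUCTION

There are two established ways to accommodate latent confounders in a statistical model. One is to represent them explicitly, which typically leads to unidentifiable parameters and singular models. The other is to record only the conditional independencies they leave among the observed variables, by means of a maximal ancestral graph (MAG). Gaussian MAG models are smooth, have one parameter per vertex and per edge, and all these parameters are identified by ordinary regression [Richardson and Spirtes, 2002].

Score-based causal discovery builds on these properties. Claassen and Bucur [2022] describe a Markov equivalence class (MEC) of bounded degree by a linear number of triples, and their Greedy PAG Search (GPS) moves directly between such classes. Each class is scored by its maximized likelihood, minus a penalty for its $O(n)$ parameters. They found the fitting step to be unreliable for MAGs, and named a more robust score as a next goal.

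The statistical reason to prefer a sparse class is that it should pin down the distribution from about $n$ samples, where the complete graph needs about $n^2$. In this article we ask whether an efficient procedure of any kind can realize that advantage.

### Towards the cost of fitting a class

For directed acyclic graphs (DAGs) of bounded degree, least squares attains the near-linear sample size [Bhattacharyya et al., 2022]. For undirected graphs the sample size is also governed by the number of parameters [Devroye et al., 2020], and fitting is a convex problem. For bi-directed graphs the likelihood can be multimodal, but Zwiernik et al. [2017] showed that it behaves like a concave function when the model is correct and the sample is large enough.

For general MAGs the standard tool is residual iterative conditional fitting (RICF) [Drton and Richardson, 2004, Drton et al., 2009], which need not find the global maximum. Hu and Evans [2024] avoid it by scoring with entropies. Schulman and Srivastava [2016] and Sankararaman et al. [2019] study a different obstacle: in other classes of causal models, recovering causal quantities from the distribution can be ill conditioned. In our examples the parameters are recovered stably. The instability lies in the map from the parameters back to the distribution.

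Hardness of maximizing the likelihood would not answer our question, because one could still relax the model, add edges, or change the objective. We therefore allow the estimator to output any matrix. Our main tool is a simulation theorem: a fully observed MAG of degree 6 can conceal an arbitrary sparse linear network of given width and depth. It yields MAGs with the following sample sizes for constant Frobenius error, in the worst case over well-conditioned distributions without small edge parameters.

| Estimator | Samples | Assumption |
|---|---|---|
| exact maximum likelihood | $O(n\log n)$ suffice | none |
| sample covariance | $O(n^2)$ suffice | none |
| polynomials of polylogarithmic degree | $n^2/\mathrm{polylog}\,n$ needed | none |
| polynomially many statistical queries | precision of $n^2/\mathrm{polylog}\,n$ samples needed | none |
| polynomial time | $n^{3/2-\gamma}$ do not suffice | planted clique |
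| polynomial time | $n^2/\mathrm{polylog}\,n$ needed | Kac's walk is pseudorandom |

To our knowledge these are the first such gaps for Gaussian graphical models with a known graph of bounded degree.

Several ingredients are borrowed. Routing networks were used to represent arbitrary sparse matrix products by Dao et al. [2020]. Vaikuntanathan and Zamir [2025] proposed Kac's walk as a source of fast matrices that look like random rotations. Deriving moment bounds from a spectral gap is standard for unitary designs [Brandão et al., 2016]. Our planted clique argument follows the approach of Berthet and Rigollet [2013], and converts bits to Gaussians as in Ma and Wu [2015] and Brennan et al. [2018].

Section 2 fixes notation and section 3 gives two upper bounds for comparison. Section 4 develops the simulation theorem, from which section 5 derives the lower bounds. All proofs are in Appendix B.

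## 2 NOTATION AND TERMINOLOGY

We consider graphs with directed ($\to$) and bi-directed ($\leftrightarrow$) edges. Such a graph is *ancestral* if it has no directed cycle and no bi-directed edge joins a vertex to one of its ancestors. An interior vertex of a path is a *collider* if both path edges have an arrowhead at it. An *inducing path* is a path on which every interior vertex is a collider and an ancestor of an endpoint. An ancestral graph is a *MAG* iff no inducing path joins two nonadjacent vertices [Richardson and Spirtes, 2002]. A *district* is a connected component of the bi-directed edges.

The Gaussian model $\mathcal N(\mathcal G)$ of a MAG with $n\ge2$ vertices and $e$ edges consists of the covariance matrices
$$\Sigma=(I-B)^{-1}\Omega(I-B)^{-T}.$$
Here $B_{ij}=0$ unless $j\to i$, and $\Omega$ is positive definite with $\Omega_{ij}=0$ unless $i=j$ or $i\leftrightarrow j$. Row $i$ of $B$ holds the coefficients of the regression of variable $i$ on its parents. Markov equivalent MAGs have the same model, so our lower bounds hold whichever representative of the MEC an algorithm uses.

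We call $\Sigma\in\mathcal N(\mathcal G)$ *$\kappa$-regular* if its eigenvalues lie in $[1/\kappa,\kappa]$ and the parameter of every edge of $\mathcal G$ has absolute value in $[1/2,3]$.

The data are $N$ independent centred Gaussian vectors with covariance $\Sigma$. With $S$ the sample covariance, the log-likelihood of $\Sigma'$ is
$$\mathcal L(\Sigma')=-\tfrac N2\big(\log\det\Sigma'+\mathrm{tr}(\Sigma'^{-1}S)\big).$$
We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm. Errors are measured in the latter, and Appendix A relates this to predictive likelihood. The letters $c,C$ denote positive absolute constants that may change between occurrences. Throughout, $m=2^\ell\ge4$ is a power of two.

## 3 WHAT FITTING A CLASS CAN ACHIEVE

The two lemmas in this section follow from standard arguments and serve as benchmarks. The first shows that an exact fit delivers what the parameter count promises, up to a logarithm.

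**Lemma 1** *Let $\Sigma\in\mathcal N(\mathcal G)$, $p=n+e$, $N\ge Cp\log n$ and $0\le\eta\le c$. With probability at least $1-1/n$, every $\hat\Sigma\in\mathcal N(\mathcal G)$ with $\mathcal L(\hat\Sigma)\ge\mathcal L(\Sigma)-\eta N$ satisfies*
$$\|\hat\Sigma-\Sigma\|_F^2\le C\|\Sigma\|^2\Big(\eta+\frac{p\log n}{N}\Big).$$

A cheap alternative is the *plug-in estimator*. It estimates $B$ by least squares, and the free entries of $\Omega$ by the sample covariances of the residuals.

**Lemma 2** *Let $\mathcal G$ have maximum degree at most $d$, and let every directed path inside a district have at most $h$ edges. Let $\Sigma\in\mathcal N(\mathcal G)$ have eigenvalues in $[1/\kappa,\kappa]$. There is $K=K(d,\kappa)$ such that, for $N\ge K^{h+1}\log n$, the plug-in estimator satisfies $\|\hat\Sigma-\Sigma\|_F^2\le K^{h+1}n\log n/N$ with probability at least $1-1/n$.*

DAGs and bi-directed graphs have $h=0$. For fixed $d$ and $\kappa$, a polynomial gap therefore requires directed paths of at least logarithmic length inside a district. Polylogarithmic length will turn out to be enough.

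## 4 HIDING A LINEAR NETWORK IN A MAG

If every node of a linear network is observed, regression reveals its weights. To prevent this, we make the signal in the network too faint to observe and amplify it again at the outputs. In a DAG the amplifier would also magnify the noise of all earlier nodes. Latent confounding allows that noise to be cancelled.

### 4.1 FROM NETWORK TO MAG

Let $H$ be a DAG. Its sources are called *inputs*, and $V$ is the set of its other nodes.

**Definition 1** *The* compensated graph *$\mathcal G(H)$ has a vertex $y_v$ for each node $v$ of $H$, a vertex $z_v$ for each $v\in V$, and the edges:*

- *$y_u\to y_v$ for each arc $u\to v$, and $z_v\to y_v$ for each $v\in V$;*
- *$y_u\leftrightarrow z_v$ and $z_u\leftrightarrow z_v$ for each arc $u\to v$ with $u\in V$;*
- *$z_v\leftrightarrow z_{v'}$ for distinct $v,v'$ with a common parent in $V$.*

Give each arc $u\to v$ a weight $\beta_{vu}$. Take independent standard normal variables $q_u$ for the inputs and $w_v,w'_v$ for $v\in V$. Put $y_u=q_u$ at the inputs, and for $v\in V$ put
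$$z_v=w_v-\sum_{u\in \mathrm{pa}(v)\cap V}\beta_{vu}(w_u+w'_u),\qquad y_v=\sum_{u\in \mathrm{pa}(v)}\beta_{vu}y_u+z_v+w'_v. \tag{1}$$
Let $A_{vu}$ be the *total effect* of input $u$ on $v\in V$: the sum, over directed paths from $u$ to $v$, of the product of the weights.

**Lemma 3** *The graph $\mathcal G(H)$ is a MAG. For all weights, the covariance matrix of the variables in (1) lies in $\mathcal N(\mathcal G(H))$, and $y_V=Aq+w+w'$.*

So the inputs propagate through the whole network, while the noise of each node goes no further than that node and its compensators.

### 4.2 ATTENUATION AND AMPLIFICATION

A *layered network* has layers $0,\dots,L$, arcs only from one layer to the next, and in- and out-degrees at most two. Its sources are the $m$ nodes of layer $0$, and its outputs are the $m$ nodes of layer $L$. With arc weights $\alpha$ in $[-1,1]$, it computes the matrix $M(\alpha)$ of total effects of the inputs on the outputs.

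---
**Algorithm 1** Network-to-MAG

**Input:** layered network with weights $\alpha$, integer $b\ge1$
**Output:** a MAG with the equations (1)

1. Split each node $x$ into an arc $x^-\to x^+$ of weight 1.
2. (*attenuate*) Replace each original arc $x\to x'$ of weight $\alpha$ by four new nodes and the arcs
$$x^+\to v_1,\qquad v_1\to v_2\to v_4,\qquad v_1\to v_3\to v_4,\qquad v_4\to x'^-.$$
Give $v_1\to v_3$ weight $-1+2^{-b}\alpha$, and the other five arcs weight 1.
3. (*amplify*) For each output $x$, append to $x^+$ a directed path of $bL$ new nodes, with all weights 2.
4. **Return** $\mathcal G(H)$ for the resulting weighted DAG $H$.

---

The diamond in step 2 has total effect $2^{-b}\alpha$, although none of its arcs is weak. The signal reaches the outputs multiplied by $2^{-bL}$, and step 3 restores it. The graph does not depend on $\alpha$.

### 4.3 THE SIMULATION THEOREM

Applying Algorithm 1 to a universal routing network hides the wiring as well as the weights.

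**Definition 2** *A matrix is* 2-sparse *if its entries lie in $[-1,1]$ and each row and column has at most two nonzero entries. We write $\mathcal F(m,r)$ for the set of products of $r$ 2-sparse $m\times m$ matrices.*

For an $m\times m$ matrix $M$, let $\Gamma_M$ be the covariance matrix of
$$(q,\;Mq+g,\;g'),$$
where $q,g,g'$ are independent standard normal vectors of dimensions $m$, $m$ and $n-2m$. This is a multivariate regression padded with white noise. It depends only on $M$, and not on any factorization of $M$.

**Theorem 1** *There is an absolute constant $\kappa_0$ with the following property. For all $m$, $r\ge1$ and $0<\varepsilon\le1/10$, there are a MAG $\mathcal G$ of maximum degree at most 6 on*
$$2m\le n\le C\,m\,r\log m\,\log(mr/\varepsilon)$$
*vertices, and a matrix $\Lambda$ with $\|\Lambda\|,\|\Lambda^{-1}\|\le C$, such that for every $M\in\mathcal F(m,r)$ with $\|M\|\le1$ some $\kappa_0$-regular $\Sigma_M\in\mathcal N(\mathcal G)$ satisfies*
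$$\|\Lambda^{-1}\Sigma_M\Lambda^{-T}-\Gamma_M\|_F\le\varepsilon .$$
*The graph $\mathcal G$, and $\Lambda$ to any polynomial number of bits, are computable in time polynomial in $n$.*

From here on, *regular* means $\kappa_0$-regular.

## 5 LOWER BOUNDS FOR A KNOWN EQUIVALENCE CLASS

All our bounds use one explicit family. For an integer $t\ge4\ell$, let $\mathcal G_{m,t}$ be the MAG of Theorem 1 with $r=1000\,t\ell$ and $\varepsilon=100^{-t}$. It has
$$n=O(m\,t^2\log^2m)$$
vertices, so $m=n/\mathrm{polylog}\,n$ when $t$ is polylogarithmic in $m$.

### 5.1 SPARSE PRODUCTS THAT RESEMBLE RANDOM ROTATIONS

A uniformly random rotation has about $m^2/2$ degrees of freedom, and is correspondingly hard to estimate. We imitate it by *Kac's walk* on $SO(m)$. The walk starts at the identity, and each step rotates a uniformly chosen pair of coordinates by a uniform angle. Write $\mu$ for the uniform (Haar) distribution on $SO(m)$.

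**Lemma 4** *Let $t\ge1$ be an integer and $r=1000\,t\ell$.*

*(a) After any fixed number $T\le40\,tm\ell$ of steps, Kac's walk lies in $\mathcal F(m,r)$ with probability at least $1-1/m$.*

*(b) There is a distribution $\nu$ on $SO(m)\cap\mathcal F(m,r)$ such that every real polynomial $f$ of degree at most $t$ in the matrix entries satisfies*
$$\tfrac12\,\mathbb E_\mu f^2\le\mathbb E_\nu f^2\le 2\,\mathbb E_\mu f^2 .$$

### 5.2 UNCONDITIONAL BOUNDS

An estimator has *degree $t$* if each entry of $\hat\Sigma$ is a polynomial of degree at most $t$ in the $nN$ observed numbers. The coefficients may depend arbitrarily on the graph. Polynomials of polylogarithmic degree are a standard model of efficient estimation [Schramm and Wein, 2022].

**Theorem 2** *Let $m$ be sufficiently large, $t\ge4\ell$ and $m\le N\le m^3$. For every estimator of degree $t$ there is a regular $\Sigma\in\mathcal N(\mathcal G_{m,t})$ with*
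$$\mathbb E\|\hat\Sigma-\Sigma\|_F^2\ge c\,m^2/N .$$

The sample covariance has degree two and risk $((\mathrm{tr}\,\Sigma)^2+\|\Sigma\|_F^2)/N=O(n^2/N)$. For polylogarithmic $t$, knowing the true graph therefore improves the worst-case risk by at most a polylogarithmic factor.

A *statistical query algorithm* [Kearns, 1998, Diakonikolas et al., 2017] adaptively chooses functions $\phi:\mathbb R^n\to[-1,1]$. For each, an oracle returns a number within a *tolerance* $\tau$ of $\mathbb E\phi$. The algorithm may be randomized, and its other computations are unrestricted. Tolerance $\tau$ corresponds to about $\tau^{-2}$ samples.

**Theorem 3** *Let $m$ be sufficiently large and $t\ge4\ell$. For every algorithm that makes at most $2^{t/\ell}$ queries of tolerance $\tau\ge C\sqrt t/m$, there are a regular $\Sigma\in\mathcal N(\mathcal G_{m,t})$ and a valid oracle for which $\|\hat\Sigma-\Sigma\|_F\le c$ holds with probability less than $1/3$.*

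For $t=\ell^3$ this rules out polynomially many queries at a tolerance of $\mathrm{polylog}(n)/n$. Conversely, querying the products of pairs of variables, truncated at $C\log n$, succeeds at tolerance $c/(n\log n)$ without using the graph.

### 5.3 ARBITRARY POLYNOMIAL-TIME ESTIMATORS

A bound for all polynomial-time algorithms needs a complexity assumption. Algorithms here are randomized and receive real inputs rounded to polynomially many bits.

The *planted clique hypothesis* concerns a uniformly random graph on $v$ vertices, and the same graph with a clique added on $\lceil v^{1/2-\gamma}\rceil$ random vertices. It states that, for each $0<\gamma<1/2$, no polynomial-time test distinguishes the two with both error probabilities at most $1/3$ for all large $v$.

The *Kac hypothesis with exponent $a$* states that no polynomial-time test distinguishes $m\ell^a$ steps of Kac's walk from $\mu$ with advantage $1/5$ for all large $m$. That this holds for some $a$ is a form of a conjecture of Vaikuntanathan and Zamir [2025]. It is much less studied than planted clique.

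Fix an integer $a\ge2$ and put $\mathcal G_m=\mathcal G_{m,\ell^a}$. An estimator *succeeds with $N$ samples* if, for all large $m$ and all regular $\Sigma\in\mathcal N(\mathcal G_m)$, it achieves $\|\hat\Sigma-\Sigma\|_F\le1$ with probability at least $3/4$. By Lemma 1, exact maximum likelihood succeeds with $O(n\log n)$ samples.

**Theorem 4** *(a) Under the planted clique hypothesis, for each $0<\gamma<1/2$, no polynomial-time estimator succeeds with $\lfloor n^{3/2-\gamma}\rfloor$ samples.*

*(b) Under the Kac hypothesis with exponent $a$, no polynomial-time estimator succeeds with $\lfloor cm^2\rfloor=n^2/\mathrm{polylog}\,n$ samples.*

This has a direct consequence for the fitting step in GPS.

**Corollary 5** *Assume the planted clique hypothesis, and let $N=\lfloor n^{3/2-\gamma}\rfloor$ with $0<\gamma<1/2$. For every polynomial-time routine that returns a member $\hat\Sigma$ of $\mathcal N(\mathcal G_m)$, there are infinitely many $m$ and regular $\Sigma\in\mathcal N(\mathcal G_m)$ for which, with probability at least $1/5$,*
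$$\mathcal L(\hat\Sigma)<\mathcal L(\Sigma)-cN .$$

The entire BIC penalty of a class of bounded degree is $O(n\log N)=o(N)$. The error in the computed score of the true class thus exceeds the penalty of every competitor of bounded degree.

## 6 CONCLUSION

A Gaussian MAG model of degree 6 is smooth, identifiable and of linear dimension, and yet it can be as hard to estimate as a regression through an unknown hidden network. For low-degree and statistical query estimators, its worst-case cost is that of the complete graph up to logarithmic factors. Within these classes, neither a different representative of the MEC nor a relaxation of the model restores the near-linear rate.

These are worst-case results about estimating the distribution, and they do not show that finding the MEC is hard. The hard distributions depend on precise cancellations: $\Sigma$ is well conditioned, but $\Omega$ is nearly singular. Lemma 2 suggests that, in practice, it is worth monitoring the length of directed paths inside districts. It remains open whether the exponent $3/2$ in Theorem 4(a) can be raised to $2$ under an equally standard assumption.

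## A REMARK ON THE LOSS

For a likelihood-based method the natural loss is the Kullback–Leibler divergence $\mathrm{KL}(\Sigma\,\|\,\hat\Sigma)$, the expected loss in log-likelihood on a fresh observation. Let $\Sigma$ be regular, and work in an eigenbasis of $\hat\Sigma$ with eigenvalues $\lambda_i$. Up to terms that do not involve the $\lambda_i$, twice the divergence is $\sum_i(\Sigma_{ii}/\lambda_i+\log\lambda_i)$.

Each summand decreases as $\lambda_i$ moves towards $\Sigma_{ii}$. Clipping the $\lambda_i$ to $[1/\kappa_0,\kappa_0]$ therefore does not increase the divergence. After clipping, the divergence is within constant factors of $\|\hat\Sigma-\Sigma\|_F^2$. Hence Theorems 3 and 4 also hold when the goal is a sufficiently small constant divergence.

## B PROOFS

Besides elementary Gaussian tail bounds, we use five published results.

- **(F1)** Any $s$ real polynomials of degree at most $D$ in $k\le s$ variables take at most $(CDs/k)^k$ sign patterns in $\{-,0,+\}^s$ [Warren, 1968, Pollack and Roy, 1993].
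- **(F2)** There is an explicit layered network with $L=2\ell-1$ and $m$ nodes per layer that computes any given permutation matrix with suitable weights in $\{0,1\}$ [Beneš, 1965].
- **(F3)** Let $\Pi_{ij}f(U)$ be the average of $f(RU)$ over rotations $R$ of coordinates $i,j$. This is an orthogonal projection on $L^2(\mu)$. If $\mathbb E_\mu f=0$, the average of $\|\Pi_{ij}f\|_2^2=\langle f,\Pi_{ij}f\rangle$ over all pairs is at most $(1-\frac1{2m})\|f\|_2^2$ [Maslen, 2003].
- **(F4)** If $f$ is $\lambda$-Lipschitz on $SO(m)$ in Frobenius norm, then $\mu(|f-\mathbb E_\mu f|\ge u)\le2\exp(-cmu^2/\lambda^2)$ [Meckes, 2019, Chapter 5]. Consequently $\|f-\mathbb E_\mu f\|_{2k}\le C\lambda\sqrt{k/m}$ for $k\ge1$.
- **(F5)** A polynomial $f$ of degree at most $t$ in jointly Gaussian variables satisfies $\mathbb Ef^4\le9^t(\mathbb Ef^2)^2$ [Janson, 1997, Chapter 5].

### B.1 UPPER BOUNDS

**Proof of Lemma 1** Put $E=\Sigma^{-1/2}S\Sigma^{-1/2}-I$. For $\hat\Sigma\neq\Sigma$ in the model, put $\Delta=\Sigma^{1/2}\hat\Sigma^{-1}\Sigma^{1/2}-I$ and $x=\|\Delta\|_F$. Since $\lambda-\log(1+\lambda)\ge\lambda^2/(2+2|\lambda|)$ for $\lambda>-1$,
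$$\tfrac2N\big(\mathcal L(\Sigma)-\mathcal L(\hat\Sigma)\big)=\mathrm{tr}\,\Delta-\log\det(I+\Delta)+\langle\Delta,E\rangle\ge\frac{x^2}{2+2x}+\langle\Delta,E\rangle. \tag{2}$$

Every direction $\Delta/x$ is a value of the polynomial map
$$(\lambda,B,\Omega)\mapsto\lambda\big(\Sigma^{1/2}(I-B)^T\mathrm{adj}(\Omega)(I-B)\Sigma^{1/2}-\det(\Omega)I\big),$$
which has $p+1$ variables and degree at most $n+2$. Compare each of its entries with all multiples of $n^{-3}$ in $[-1,1]$. By (F1) there are at most $n^{Cp}$ outcomes. Choosing one direction for each outcome that occurs among the directions gives a net of Frobenius radius $n^{-2}$.

For a fixed symmetric $\Delta'$ with $\|\Delta'\|_F\le1$ and $u\le1$, Bernstein's inequality gives $\Pr(|\langle\Delta',E\rangle|>u)\le2\exp(-cNu^2)$. Take $u=C\sqrt{p\log n/N}$. With probability at least $1-1/n$, the bound $u$ holds for all net points and for all entries of $E$. Then $\|E\|_F\le nu$, and so $|\langle\Delta,E\rangle|\le2ux$ throughout the model.

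By (2), any $\hat\Sigma$ as in the lemma has $x^2/(2+2x)\le2\eta+2ux$. For $u,\eta\le1/20$ this forces $x<1$, and then $x^2\le16\eta+64u^2$. With suitable constants $x\le1/2$, so $\|\hat\Sigma-\Sigma\|_F\le\|\Sigma\|\,\|(I+\Delta)^{-1}-I\|_F\le2\|\Sigma\|x$. ■

**Proof of Lemma 2** Constants here may depend on $d$ and $\kappa$. Regression coefficients are at most $\kappa$ in absolute value, so $\|B\|\le d\kappa$. The matrix $\Omega=(I-B)\Sigma(I-B)^T$ is block diagonal over the districts. For a district $D$,
$$\Omega_{DD}\succeq\kappa^{-1}(I-B_{DD})(I-B_{DD})^T,\qquad (I-B_{DD})^{-1}=\sum_{j=0}^hB_{DD}^j .$$
Hence $\|\Omega^{-1}\|\le K_1^{h+1}$ for a constant $K_1$.

With probability at least $1-1/n$, all entries of $S-\Sigma$ are $O(u)$, where $u=\sqrt{\log n/N}$. Each parameter estimate is a function of a bounded number of entries of $S$, with bounded derivative near $\Sigma$. So $\hat B-B$ and $\hat\Omega-\Omega$ are $O(u)$ entrywise, and by sparsity also in operator norm. For $K$ large enough, $(I-\hat B)^T\hat\Omega^{-1}(I-\hat B)$ is then within $K_2^{h+1}u\le1/(2\kappa)$ of $\Sigma^{-1}$ in operator norm. Invert, and use $\|\cdot\|_F\le\sqrt n\|\cdot\|$. ■

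### B.2 THE SIMULATION

**Proof of Lemma 3** The directed part is acyclic, and the $z$-vertices have no parents. Every bi-directed edge has a $z$-vertex as an endpoint. So the graph could only fail to be ancestral if $z_v$ were an ancestor of $y_u$ for some arc $u\to v$, which would give a cycle in $H$.

Suppose an inducing path joins two nonadjacent vertices. The interior vertex next to an endpoint has an arrowhead on the edge between them. It is therefore not an ancestor of that endpoint, and must be an ancestor of the other. Thus both endpoints have proper ancestors, and they are of the form $y_u$ and $y_v$.

An edge at $y_u$ with an arrowhead at its other end leads to $y_{u'}$ or $z_{u'}$ for a child $u'$ of $u$. Since that vertex is an ancestor of $y_v$, the node $u$ is a proper ancestor of $v$ in $H$. By symmetry $v$ is a proper ancestor of $u$, a contradiction. So $\mathcal G(H)$ is a MAG.

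The formula $y_V=Aq+w+w'$ follows from (1) by induction along $H$. Write $\beta$ for the $V\times V$ matrix of weights. The observed vector is
$$X=(q,\,y_V,\,z)=\big(q,\;Aq+w+w',\;w-\beta(w+w')\big). \tag{3}$$
This map is invertible, since
$$w+w'=y_V-Aq,\qquad w=z+\beta(y_V-Aq). \tag{4}$$
So $X$ has a positive definite covariance matrix.

The structural errors are $q_u$ at an input, $w'_v$ at $y_v$, and $z_v$ itself at $z_v$. The only possibly nonzero covariances between distinct errors are
$$\mathrm{Cov}(w'_u,z_v)=-\beta_{vu},\qquad \mathrm{Cov}(z_v,z_{v'})=-\beta_{vv'}-\beta_{v'v}+2\sum_{u\in V}\beta_{vu}\beta_{v'u}. \tag{5}$$
These vanish outside the bi-directed edges of Definition 1. ■

**Proof of Theorem 1**

*A universal network.* The support of a 2-sparse matrix is a bipartite graph of maximum degree two, and hence a union of two matchings. The matrix is therefore $D_1P_1+D_2P_2$, with permutation matrices $P_i$ and diagonal matrices $D_i$ with entries in $[-1,1]$. To compute it, copy the input into two networks (F2) and add their outputs with weights $D_1,D_2$.

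Concatenating $r$ such blocks gives one layered network, with $L=r(2\ell+1)$ and at most $2m$ nodes per layer, that computes every member of $\mathcal F(m,r)$. Apply Algorithm 1 with $b=\lceil C\log_2(mr/\varepsilon)\rceil$, and put $\delta=2^{-b}$. Then $2m\le n=O(mLb)$. By increasing the constant in $b$ we can make $\delta\sqrt n$ smaller than any fixed multiple of $\varepsilon$.

*Degrees and edge parameters.* Let a node $v$ of $H$ have $i$ parents and $o$ children. Then $i,o\le2$ and $i+o\le3$. If $i=2$, neither parent has another child. If $i=1$, at most one other node shares its parent. Thus $y_v$ has degree at most $i+1+2o\le6$. The vertex $z_v$ has degree at most $1+4+1$ if $i=2$, and at most $1+2+2+1$ if $i=1$.

The graph $H$ has no triangles, and no two nodes share two parents. So each bi-directed edge gets exactly one nonzero term in (5). Every arc weight has absolute value in $[1/2,2]$. At a node with two children one outgoing weight is 1, and the other has absolute value in $[1/2,3/2]$. All edge parameters therefore have absolute value in $[1/2,3]$.

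*Dependence on the weights.* Let $A_0,\beta_0$ be the values of $A,\beta$ at $\alpha=0$, and let $\Lambda_0$ be the corresponding linear map (3). At $\alpha=0$ every diamond has total effect zero. The columns of $A_0$ then have disjoint supports, each with at most seven entries $\pm1$. The absolute row and column sums of $\beta_0$ are at most 2. So $\|A_0\|\le\sqrt7$ and $\|\beta_0\|\le2$, and (3) and (4) give $\|\Lambda_0\|,\|\Lambda_0^{-1}\|\le C$.

Let $J$ be the $V\times m$ matrix whose $i$th column is $2^{j-bL}$ at the $j$th node of the $i$th amplifier, for $1\le j\le bL$, and zero elsewhere. On the amplifier nodes, $A=JM(\alpha)$ exactly.

For a network node $x$ in layer $j\ge1$, the rows of $A$ at $x^-$ and $x^+$ have $\ell_1$-norm at most $(2\delta)^j\le2\delta$. In the diamonds leaving $x$ the norm is at most $3\delta$. The corresponding rows of $A_0$ vanish. At $x^+$ for an input $x$, and in the diamonds leaving it, the rows of $A$ and $A_0$ differ by at most $\delta$. Hence
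$$\|A-A_0-JM(\alpha)\|_F\le3\delta\sqrt n,\qquad\|\beta-\beta_0\|_F\le\delta\sqrt n .$$
As a linear map of $(q,w,w')$, the vector $X$ is therefore within $C\delta\sqrt n$ in Frobenius norm of
$$\bar X=\Lambda_0(q,w,w')+(0,\,JM(\alpha)q,\,0).$$

*Change of basis.* Let $W$ be the matrix obtained by stacking $\beta_0J$ on top of $(I-\beta_0)J$. By (4), $\Lambda_0^{-1}(0,Jx,0)=(0,Wx)$ for all $x\in\mathbb R^m$. A column of $\beta_0J$ equals the same column of $J$ with its first amplifier entry replaced by zero. So the columns of $W$ have disjoint supports and a common norm $\rho$, where $\rho^2=\sum_j4^{j-bL}\ge1$.

Choose an orthogonal matrix $O$ whose first $m$ columns are $W/\rho$, and put $\Lambda=\Lambda_0\,\mathrm{diag}(I,O)$. Then
$$\Lambda^{-1}\bar X=\big(q,\;O^T(w,w')+(\rho M(\alpha)q,\,0)\big),$$
which has covariance $\Gamma_{\rho M(\alpha)}$.

Given $M$, choose $\alpha$ with $M(\alpha)=M/\rho\in\mathcal F(m,r)$, and let $\Sigma_M=\mathrm{Cov}(X)$. This lies in the model by Lemma 3. Since $\|M\|\le1$, the eigenvalues of $\Gamma_M$ lie between $(3-\sqrt5)/2$ and $(3+\sqrt5)/2$. Hence
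$$\|\Lambda^{-1}\Sigma_M\Lambda^{-T}-\Gamma_M\|_F\le C\delta\sqrt n\le\varepsilon .$$
The eigenvalues of $\Lambda^{-1}\Sigma_M\Lambda^{-T}$ thus lie in $[1/4,3]$, so $\Sigma_M$ is $\kappa_0$-regular for an absolute $\kappa_0$. The constructions of $\mathcal G$ and $\Lambda$ are explicit and take polynomial time. ■

### B.3 KAC'S WALK

**Proof of Lemma 4** (a) Call an increasing sequence of steps a *chain* if the coordinate pairs of consecutive members overlap. A uniform pair meets a given pair with probability at most $4/m$. So a chain of $r$ steps exists with probability at most
$$\binom Tr(4/m)^{r-1}\le\frac m4\Big(\frac{12T}{mr}\Big)^r\le m2^{-r}\le1/m .$$
Suppose there is none. Assign to each step, as its level, the length of the longest chain ending in it. Steps of equal level act on disjoint pairs, and sorting the steps by level only exchanges rotations of disjoint pairs, which commute. Each level is a 2-sparse matrix, so the product lies in $\mathcal F(m,r)$ for all choices of angles.

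(b) Let $\mathcal P$ be the space of restrictions to $SO(m)$ of polynomials of degree at most $2t$. Its dimension is $D\le(m^2+1)^{2t}\le m^{5t}$. It is invariant under left multiplication, so the squares of an orthonormal basis sum to the constant $D$. For $F\in\mathcal P$ this gives $\|F\|_\infty\le\sqrt D\|F\|_2$. Together with $\|F\|_2^2\le\|F\|_\infty\|F\|_1$, it also gives $\|F\|_2\le\sqrt D\|F\|_1$.

Take $T=40\,tm\ell$ random pairs, with projections $\Pi_1,\dots,\Pi_T$. These preserve the mean-zero subspace $\mathcal P_0$ of $\mathcal P$. Apply (F3) repeatedly and sum over an orthonormal basis of $\mathcal P_0$. The expected squared Hilbert–Schmidt norm of $\Pi_1\cdots\Pi_T$ on $\mathcal P_0$ is then at most $D\exp(-T/2m)\le Dm^{-20t}$. With probability at least $3/4$, its operator norm is at most $2\sqrt D\,m^{-10t}$.

Fix a sequence of pairs that satisfies this bound and has no chain of $r$ steps. Let $\nu$ be the law of the product with independent uniform angles, so that $\mathbb E_\nu F=(\Pi_1\cdots\Pi_TF)(I)$. For $F=f^2$ we have $\|F\|_1=\mathbb E_\mu F$, and therefore
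$$|\mathbb E_\nu F-\mathbb E_\mu F|\le\sqrt D\cdot2\sqrt D\,m^{-10t}\cdot\sqrt D\;\mathbb E_\mu F\le\tfrac12\mathbb E_\mu F.\qquad■$$

### B.4 LOWER BOUNDS

Fix one $\Sigma_M$ for each $M$ in Theorem 1. Call a sample with covariance $\Sigma_M$ *real*, and a sample with covariance $\Lambda\Gamma_M\Lambda^T$ *ideal*. Ideal samples are defined for every $M$. For one ideal observation, the KL divergence between parameters $M$ and $M'$ is $\frac12\|M-M'\|_F^2$.

The $\chi^2$-divergence of a Gaussian with covariance $I+\Delta$ from the standard Gaussian is $\det(I-\Delta^2)^{-1/2}-1$. After whitening by the ideal covariance, a real observation has $\|\Delta\|_F\le3\varepsilon$. For samples of size $N$ this gives
$$\chi^2(\text{real}\,\|\,\text{ideal})\le\exp(9N\varepsilon^2)-1. \tag{6}$$
Given any estimate $\hat\Sigma$, let $\hat M$ be the $(2,1)$ block of $\Lambda^{-1}\hat\Sigma\Lambda^{-T}$. This is linear in $\hat\Sigma$, and for an absolute constant $C_0$,
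$$\|\hat M-M\|_F\le C_0\|\hat\Sigma-\Sigma_M\|_F+\varepsilon. \tag{7}$$

**Lemma 6** *Let $m$ be sufficiently large.*

*(a) Every Frobenius ball of radius $\sqrt m/2$ has $\mu$-measure at most $2\exp(-cm^2)$ and $\nu$-measure at most $C/m^2$.*

*(b) There is an absolute $c_1\in(0,1]$ with the following property. If $\theta>0$, $N\theta^2\le c_1m$ and $M=\theta U$ with $U\sim\mu$, then every estimator based on an ideal sample has $\|\hat M-M\|_F\le\theta\sqrt m/2$ with probability at most $1/2$.*

**Proof** (a) Suppose the ball has centre $Z$ and contains some $U\in SO(m)$. Since $\|U\|_F=\sqrt m$, we have $\|Z\|_F\le\frac32\sqrt m$ and $\langle Z,U\rangle\ge m/2$. The function $\langle Z,\cdot\rangle$ has $\mu$-mean zero, so (F4) gives the first bound. It also gives $\mathbb E_\mu\langle Z,U\rangle^2\le C$, and the second bound follows from Lemma 4(b) and Markov's inequality.

(b) Compare the joint law of $U$ and the sample with the law in which the sample is drawn independently of $U$, using $M=0$. The KL divergence is $N\theta^2m/2\le c_1m^2/2$. Under the second law the event has probability at most $2\exp(-cm^2)$ by (a). By the data processing inequality, its probability under the first is at most $(c_1m^2/2+\log2)/(cm^2-\log2)$. This is at most $1/2$ for small $c_1$. ■

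**Proof of Theorem 2** Let $\theta^2=c_1m/N\le1$. By Lemma 6(b), the risk $\mathbb E\|\hat M-\theta U\|_F^2$ on ideal samples, averaged over $U\sim\mu$, is at least $\theta^2m/8$.

Fix the standard normal vectors $q,g,g'$ behind all $N$ observations. The ideal sample is then an affine function of $U$, so each entry of $\hat M-\theta U$ is a polynomial of degree at most $t$ in $U$. Apply Lemma 4(b) to each entry and integrate over the normal vectors. The risk averaged over $U\sim\nu$ is at least $\theta^2m/16$. Fix $U\in SO(m)\cap\mathcal F(m,r)$ whose risk is at least this large, and put $M=\theta U$.

Each entry $f$ of $\hat M-M$ is a polynomial of degree at most $t$ in the sample. By Cauchy–Schwarz and (F5),
$$|\mathbb E_{\rm real}f^2-\mathbb E_{\rm ideal}f^2|\le3^t\sqrt{\chi^2}\;\mathbb E_{\rm ideal}f^2 .$$
Since $N\le m^3\le8^t$ and $\varepsilon=100^{-t}$, (6) gives $3^t\sqrt{\chi^2}\le1/2$. The risk of $\hat M$ on real samples is thus at least $c_1m^2/(32N)$. As $\varepsilon^2=o(m^2/N)$, (7) proves the claim for $\Sigma=\Sigma_M$. ■

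**Proof of Theorem 3** Put $\theta=1/(2\sqrt m)$, $M=\theta U$ and $k=\lfloor t/\ell\rfloor\ge4$. Fix a query $\phi$. Let $h(U)$ be its expectation on an ideal observation, and let $\bar h=\mathbb E_\mu h$. By Pinsker's inequality $h$ is $\theta$-Lipschitz, so (F4) gives $\|h-\bar h\|_{2k}\le C\sqrt k/m$ under $\mu$.

We next approximate $h$ by a polynomial. In the coordinates $(q,y,g')$ of $\Gamma_M$, the likelihood ratio of $\Gamma_M$ to $\Gamma_0=I$ has the Hermite expansion
$$\exp\big(y^TMq-\tfrac12|Mq|^2\big)=\sum_{j\ge0}H_j .$$
Here $H_j$ is a homogeneous polynomial of degree $j$ in $M$, and $\mathbb E_yH_j^2=|Mq|^{2j}/j!$ for standard normal $y$. We have $|Mq|^2=\theta^2|q|^2$ and
$$\mathbb E|q|^{2j}=m(m+2)\cdots(m+2j-2)\le m^jj!,$$
so $\mathbb EH_j^2\le4^{-j}$. The polynomial $P(U)=\sum_{j\le\ell}\mathbb E_{\Gamma_0}[\phi H_j]$ has degree at most $\ell$, and is within $\sum_{j>\ell}2^{-j}=1/m$ of $h$ on $SO(m)$.

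It follows that $\|P-\bar h\|_{2k}\le C_1\sqrt k/m$ under $\mu$, for an absolute $C_1$. Lemma 4(b), applied to $(P-\bar h)^k$, and Markov's inequality give
$$\nu\big(|P-\bar h|>2C_1\sqrt k/m\big)\le2\cdot4^{-k}.$$
By (6) with $N=1$, the real expectation of $\phi$ is within $1/m$ of $h(U)$. So $\bar h$ is a valid answer, except for a set of $U$ of $\nu$-measure at most $2\cdot4^{-k}$.

Let the oracle answer $\bar h$ whenever this is valid, and the exact value otherwise. Fix the random choices of the algorithm, and consider the run in which every answer is the corresponding $\bar h$. The queries and output of this run do not depend on $U$. For $U\sim\nu$, the actual run differs from it with probability at most $2^{k+1}\cdot2\cdot4^{-k}\le1/4$.

If $\|\hat\Sigma-\Sigma_M\|_F\le c$ with $c$ small, then (7) gives $\|\hat M-\theta U\|_F\le1/4=\theta\sqrt m/2$. For a fixed output this has $\nu$-probability at most $C/m^2$, by Lemma 6(a). The average success probability is therefore at most $1/4+C/m^2<1/3$, and some $U$ does no better than the average. ■

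**Proof of Theorem 4** We describe both reductions in real arithmetic. Computing with sufficiently many, but polynomially many, bits changes the law of the rounded samples by $o(1)$ in total variation. The estimator is stopped if it exceeds its polynomial time bound.

Suppose an estimator succeeds. By (6) and (7), for every $M\in\mathcal F(m,r)$ with $\|M\|\le1$, on an ideal sample it yields
$$\|\hat M-M\|_F\le C_0+1\quad\text{with probability at least }3/4-o(1). \tag{8}$$

*Part (b).* Put $\theta=2(C_0+1)/\sqrt m$. Given a rotation $U$, generate an ideal sample with $M=\theta U$, and accept if $\|\hat M-M\|_F\le C_0+1$. If $U$ comes from Kac's walk, Lemma 4(a) and (8) show that we accept with probability at least $3/4-o(1)$. If $U\sim\mu$ and $N\le cm^2$ with $c$ small, Lemma 6(b) shows that we accept with probability at most $1/2$. This contradicts the Kac hypothesis.

*Part (a).* The idea is to hide the unknown clique among many blocks of our own choosing. An accurate estimate must recover most blocks, and it cannot tell which one we do not know.

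Take a planted clique instance on $v$ vertices with clique size $k=\lceil v^{1/2-\gamma/2}\rceil$. Let $m$ be the power of two in $(v/4,v/2]$, and let $N=\lfloor n^{3/2-\gamma}\rfloor\ge m$. Let $Z$ be the $m\times m$ adjacency matrix between two fixed disjoint sets of vertices.

In the planted case, the clique determines a row set $\mathcal R_1$ and a column set $\mathcal C_1$. Both have size at most $k$, and with probability $1-o(1)$ at least $k/5$. Given these sets, $Z$ equals one on $\mathcal R_1\times\mathcal C_1$ and has independent fair bits elsewhere.

*Step 1: add blocks.* Put $s=\lfloor m/k\rfloor$. Draw independent pairs $(\mathcal R_j,\mathcal C_j)$, $2\le j\le s$, from the distribution of $(\mathcal R_1,\mathcal C_1)$. Define
$$F'=\sum_{j=2}^s\mathbf 1_{\mathcal R_j}\mathbf 1_{\mathcal C_j}^T,\qquad F=F'+\mathbf 1_{\mathcal R_1}\mathbf 1_{\mathcal C_1}^T,\qquad M=\frac{F}{3\ell\sqrt N}.$$
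The number of blocks containing a given row or column is binomial with mean at most $1/2$. With probability at least $1-2m/\ell!=1-o(1)$, all these numbers are at most $\ell$. In that case $\|F\|\le\ell k$ and $\|M\|\le1$.

One can multiply a vector by $F$ in four stages:

1. copy each input once for every $\mathcal C_j$ that contains it;
2. add the copies within each block;
3. copy the $j$th sum $|\mathcal R_j|$ times;
4. add the copies belonging to each row.

Since $sk\le m$, at most $m$ wires are in use at any time. Each stage takes at most $\ell$ rounds of doubling or pairwise addition, and each round is a 2-sparse matrix. Hence $M\in\mathcal F(m,4\ell)\subseteq\mathcal F(m,r)$.

*Step 2: generate the sample.* Let $\varphi$ be the standard normal density and $\varphi_1(x)=\varphi(x-1/\ell)$. Replace each one in $Z$ by a draw from $\varphi_1$. Replace each zero by a draw from the normalized positive part of $2\varphi-\varphi_1$, using rejection sampling.

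The function $2\varphi-\varphi_1$ is negative only for $x>\ell\log2$, so its negative part has mass $\exp(-\Omega(\ell^2))$. A fair bit thus becomes standard normal up to total variation $o(m^{-2})$. After adding $F'/\ell$ we hold, up to total variation $o(1)$, a matrix $Y=F/\ell+G$, where $G$ has independent standard normal entries and is independent of the blocks.

Draw an $m\times N$ standard normal matrix $Q$. With probability $1-o(1)$ we have $\|Q\|\le3\sqrt N$; otherwise reject. Draw $G'$ with independent Gaussian rows of covariance $I-Q^TQ/(9N)$. Then
$$\frac{YQ}{3\sqrt N}+G'=MQ+\Big(\frac{GQ}{3\sqrt N}+G'\Big),$$
and given $Q$ and the blocks, the bracket has independent standard normal entries. Stack $Q$, this matrix, and $n-2m$ rows of white noise, and multiply by $\Lambda$. Up to total variation $o(1)$, the columns form an ideal sample for $M$, and we may analyse the procedure as if they did exactly.

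*Step 3: the unknown block is estimated well.* Run the estimator and put $\hat F=3\ell\sqrt N\hat M$. Let $\mathcal E$ be the event that no row or column lies in more than $\ell$ blocks and that the inequality in (8) holds. It has probability at least $3/4-o(1)$. Let $E_j$ be the squared Frobenius norm of the rows of $\hat F-F$ in $\mathcal R_j$.

On $\mathcal E$ we have $\sum_jE_j\le CN\ell^3$. The fraction of indices with $E_j>k^2/1000$ is then
$$O\Big(\frac{N\ell^3}{mk}\Big)\le m^{-\gamma/2}\,\mathrm{polylog}\,m=o(1).$$
The blocks are independent and identically distributed, the ideal sample depends on them only through $F$, and $\mathcal E$ is symmetric in them. By exchangeability, $\mathcal E$ and $E_1\le k^2/1000$ hold together with probability at least $3/4-o(1)$.

Suppose they do, and that $|\mathcal R_1|,|\mathcal C_1|\ge k/5$. Then some row $i\in\mathcal R_1$ of $\hat F-F$ has squared norm at most $k/200$. Row $i$ of $F-F'$ is the indicator of $\mathcal C_1$. So the set
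$$\hat{\mathcal C}_i=\{j:(\hat F-F')_{ij}>1/2\}$$
differs from $\mathcal C_1$ in at most $k/50$ elements. It has at least $k/6$ elements, and at least three quarters of them lie in $\mathcal C_1$.

*Step 4: test.* Accept if, for some $i$, we have $|\hat{\mathcal C}_i|\ge k/6$ and at least $k/6$ rows of $Z$ have ones in at least three quarters of the columns $\hat{\mathcal C}_i$. In the planted case the rows $\mathcal R_1$ witness this with probability at least $3/4-o(1)$.

Without a planted clique, acceptance requires a submatrix of $Z$ with both sides at least $k/6$ and density at least $3/4$. By Hoeffding's inequality, one exists with probability at most
$$\sum_{k/6\le x,y\le m}m^{x+y}\exp(-xy/8)=o(1).$$
This contradicts the planted clique hypothesis. ■

**Proof of Corollary 5** Otherwise, for all large $m$ and all regular $\Sigma$, the routine has $\mathcal L(\hat\Sigma)\ge\mathcal L(\Sigma)-cN$ with probability more than $4/5$. Here $p\le4n$, so $p\log n=o(N)$. For small $c$, Lemma 1 gives $\|\hat\Sigma-\Sigma\|_F\le1$ with probability at least $4/5-1/n\ge3/4$. This contradicts Theorem 4(a). ■
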